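# NP-Hardness of Log-Laplace Nugget Models for Spatial Extremes, and a One-Sided Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random scale mixtures can be fitted to threshold exceedances by adding a nugget, which trades a high-dimensional Gaussian distribution function for a latent field. We show that this trade can create an intractable problem. Consider the Huser–Wadsworth model with a log-Laplace nugget, at any fixed parameter values with Matérn smoothness $1/2<\nu<2$. Approximating its likelihood and sampling its latent posterior are NP-hard, even when all sites lie in a small disc and all observations lie in a narrow interval above the threshold. Deleting the upper half of the nugget retains closed-form margins and the tail dependence class, and makes both problems solvable in randomised polynomial time when the number of scale variables is fixed. For the scale-aware model with an unbounded lattice of knots and a generic kernel radius, both problems are NP-hard for a broad class of nuggets that includes these two. With the log-Laplace nugget, it is then NP-hard even to decide whether the data favour an asymptotically dependent or an asymptotically independent parameter value. The lattice results use very large observations, and all hardness results concern worst-case data.

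**Keywords:** Censored likelihood, Computational complexity, Log-concavity, Peaks-over-threshold, Tail dependence

## 1 Introduction

Random scale mixtures describe a wide range of extremal dependence, but their censored likelihoods contain Gaussian distribution functions of high dimension. Nuggets have been proposed to remove this obstacle. In this work we ask whether they do so, and find that the answer depends on the shape of the nugget and on the number of scale variables.

Zhang et al. (2022) added independent Gaussian errors to the smooth process, so that the censored likelihood factorises given a latent field. Shi, Zhang and Shaby (2026) replaced these errors by a multiplicative log-Laplace nugget, which also gives closed-form margins. One iteration of their sampler costs about as much as one for an ordinary Gaussian spatial model. On this basis, threshold inference has been described as reducing to standard covariance operations (see also Lee et al., 2026). The total cost, however, also depends on the number of iterations needed to integrate out the latent field.

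We prove three results on this total cost.

1. With one global scale and Matérn smoothness $1/2<\nu<2$, the log-Laplace nugget makes inference NP-hard. This happens on data with no censored site, for which the likelihood without a nugget is a one-dimensional integral of Gaussian densities.
2. The lower half of the log-Laplace distribution keeps the advantages of the nugget and admits a polynomial-time algorithm for any fixed number of scale variables.
3. With an unbounded lattice of knots and a generic kernel radius, the scale-aware model is NP-hard for every nugget in a broad class.

The closest earlier link between extremes and complexity that we know of is due to Wang and Stoev (2011), who related conditional sampling in max-linear models to set covering. The third result shares that covering idea, but must work with a fixed planar kernel, a Gaussian factor and a nugget. The first has a different mechanism. Errors that are not log-concave are known to produce multimodal Gaussian process posteriors (Jylänki et al., 2011). Here the log errors are log-concave and the likelihood at each site is unimodal, and the hardness comes from their interaction with the Pareto link. The second result rests on log-concavity, which also underlies mixing bounds for probit and tobit models (Ascolani and Zanella, 2025).

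### 1.1 Flexible Spatial Extreme Models

Let $Z(s)$ be a standard Gaussian process on $\mathbb R^2$, with correlation matrix $\Sigma$ at distinct sites $s_1,\dots,s_D$. Unless stated otherwise, its correlation is Matérn with range $\rho$ and smoothness $\nu$. Put $h(z)=-\log\{1-\Phi(z)\}$, so that $e^{h(Z)}$ has standard Pareto margins. On the log scale the smooth process is
$$
w(s)=\log X^*(s)=\phi\log R(s)+b\,h\{Z(s)\},
$$
with $R$ independent of $Z$. We keep the model labels of Shi, Zhang and Shaby (2026).

**(M1)** In the model of Huser and Wadsworth (2019), $R$ is a single standard Pareto variable, $0<\phi<1$ and $b=1-\phi$.

**(M4)** In the scale-aware model of Shi, Zhang, Risser and Shaby (2026), $\phi>0$, $b=1$ and $R(s)=\sum_{k=1}^K B_k(s)S_k$. The $S_k$ are independent standard Lévy variables. The $B_k$ are Wendland kernels of radius $l$ centred at knots and normalised to sum to one.

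Sites that share a scale variable are asymptotically dependent (AD) when $\phi>1/2$ and asymptotically independent (AI) when $\phi<1/2$. In (M4), sites that share no knot are always AI.

### 1.2 The Censored Likelihood

The observed process is $X_j=\epsilon_jX^*_j$, where the $\log\epsilon_j$ are independent with density $\kappa$ and distribution function $F_\kappa$. Let $\mathcal E$ index the exceedances and $\mathcal C$ the censored sites. Write $x_j$ for the log observation if $j\in\mathcal E$, and for the log threshold if $j\in\mathcal C$. The conditional and marginal likelihoods of one replicate are
$$
\mathcal L=\prod_{j\in\mathcal E}\kappa(x_j-w_j)\prod_{j\in\mathcal C}F_\kappa(x_j-w_j),\qquad L=\mathbb E(\mathcal L).
$$
Passing to uniform or generalised Pareto margins multiplies $L$ by univariate Jacobians. The *latent posterior* is the joint law of the scale variables and $(Z_1,\dots,Z_D)$, reweighted by $\mathcal L/L$.

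Model parameters are fixed rational numbers, and the input consists of the sites and data. *Polynomial time* means polynomial in the input length and in
$$
P=D+\max_j|x_j|+1/\lambda_{\min}(\Sigma).
$$
All our hard instances have $P$ polynomial in $D$. We call a sampling problem *NP-hard* if a polynomial-time sampler with total variation error at most $1/4$ would imply $\mathrm{NP}=\mathrm{RP}$. As usual, a sampler and its target are compared after rounding to polynomially many digits.

## 2 Model

### 2.1 Construction

For $\alpha_0>0$ we compare
$$
\text{log-Laplace: }\ \kappa(e)=\tfrac{\alpha_0}{2}\exp(-\alpha_0|e|),\qquad
\text{one-sided: }\ \kappa(e)=\alpha_0\exp(\alpha_0e)\,\mathbb 1(e\le0).
$$
The one-sided nugget is the log-Laplace nugget conditioned on $\epsilon\le1$. Equivalently, $\epsilon\sim\mathrm{Beta}(\alpha_0,1)$.

### 2.2 Computational Implications

#### 2.2.1 The log-Laplace nugget

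**Theorem 1 (Hardness with one global scale).** Consider (M1) with the log-Laplace nugget. Fix any $\phi\in(0,1)$, $\alpha_0>0$, $\rho>0$ and $\nu\in(1/2,2)$. Fix also a disc in $\mathbb R^2$ and an interval $I=[x^-,x^+]$ with $0<x^-<x^+$. Restrict to data sets with all sites in the disc, no censored site, and all $x_j\in I$. Then

(a) for some $c>0$, it is NP-hard to approximate $L$ within a factor $\exp(D^c)$;

(b) it is NP-hard to sample the latent posterior.

The theorem covers $\nu=1$, the value in the simulations of Shi, Zhang and Shaby (2026), and nuggets that are arbitrarily concentrated around one. It applies to every algorithm, so reparametrising or tuning a sampler cannot avoid it.

To see the mechanism, place high observations at a point $s$ and low observations just to either side. Their Laplace log-likelihood is proportional to a second difference of $w$. Integrating out that difference gives approximately $\exp[\Lambda h'\{Z(s)\}^2]$, where $\Lambda$ is under our control. The exponent is strictly *convex* in $w(s)$. Further observations at $s$ subtract a convex piecewise linear function of our choice, and the difference can have its maxima at any prescribed values. The data thus confine the field to a prescribed family of surfaces, and choosing a smooth one encodes graph colouring.

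#### 2.2.2 The one-sided nugget

**Theorem 2 (Tractability with a fixed number of scales).** Consider the one-sided nugget with (M1), or with (M4) for a fixed number $K$ of knots. Allow any positive definite correlation matrix $\Sigma$ and any censoring pattern. In (M4), $\phi$ may vary between sites within a fixed compact subset of $(0,\infty)$. For $\varepsilon\in(0,1)$, there are randomised algorithms, running in polynomial time and in time polynomial in $1/\varepsilon$, that

(a) return $L$ to relative error $\varepsilon$ with probability at least $3/4$;

(b) sample the latent posterior with total variation error at most $\varepsilon$.

Moreover, given the scale variables, the posterior of $Z$ is log-concave for every data set.

The degree of the polynomial grows linearly in $K$. The next result shows that polynomial dependence on $K$ is impossible unless $\mathrm{NP}=\mathrm{RP}$.

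#### 2.2.3 A lattice of knots

Place the knots of (M4) at $\mathbb Z^2$. The kernels cover the plane when $l>1/\sqrt2$. Call such a radius *generic* if no circle of radius $l$ passes through three knots. This excludes finitely many values in each bounded interval.

Call a nugget *regular* if $\kappa(e)\le C\exp(-a_0|e|)$ for some $C,a_0>0$, and $\kappa$ is bounded away from zero on some interval. The log-Laplace, one-sided, log-normal, gamma and Fréchet nuggets are all regular.

**Theorem 3 (Hardness of the scale-aware model).** Consider (M4) with knots $\mathbb Z^2$, any generic radius, any regular nugget, and any fixed $\phi,\rho,\nu>0$. For every $c>0$, it is NP-hard to approximate $L$ within a factor $\exp(D^c)$. It is also NP-hard to sample the latent posterior.

Unlike Theorem 1, this result uses log observations that grow polynomially with $D$. It holds in the AI regime as well as the AD regime.

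### 2.3 Marginal Tractability and Tail Properties

The one-sided nugget keeps the closed forms that motivated the log-Laplace choice. Since $\mathbb E(\epsilon^a)=\alpha_0/(\alpha_0+a)$, under (M1) with $\phi\ne1/2$ and $x\ge1$,
$$
\Pr(X_j>x)=\frac{\alpha_0}{2\phi-1}\left\{\frac{\phi^2x^{-1/\phi}}{1+\alpha_0\phi}-\frac{(1-\phi)^2x^{-1/(1-\phi)}}{1+\alpha_0(1-\phi)}\right\}.
$$
For (M4), the survival function of $\epsilon e^{h(Z)}$ is $1-y^{\alpha_0}/(\alpha_0+1)$ for $y<1$ and $\alpha_0/\{(\alpha_0+1)y\}$ for $y\ge1$. With $\bar\gamma_j=\{\sum_kB_k(s_j)^{1/2}\}^2$, the variable $\bar\gamma_j/(2R_j)$ is gamma with shape $1/2$. Putting $\lambda=\bar\gamma_j/(2x^{1/\phi})$ therefore gives, in terms of incomplete gamma functions,
$$
\sqrt\pi\,\Pr(X_j>x)=\gamma(\tfrac12,\lambda)-\frac{\lambda^{-\phi\alpha_0}}{\alpha_0+1}\gamma(\tfrac12+\phi\alpha_0,\lambda)+\frac{\alpha_0\lambda^{\phi}}{\alpha_0+1}\Gamma(\tfrac12-\phi,\lambda).
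$$

Preserving tail dependence needs no lower bound on $\alpha_0$. For a fixed finite set of sites, let $J(q)$ be the probability that every $X_j$ exceeds its upper $q$-quantile, and define $J^*(q)$ likewise for $X^*$.

**Proposition 1 (Joint tails).** Suppose that $X^*$ has continuous margins with regularly varying tails of positive index. Under the one-sided nugget with any $\alpha_0>0$, there is $k>1$ such that, for small $q$,
$$
k^{-1}J^*(q/k)\le J(q)\le J^*(kq).
$$
Hence the AD/AI class is preserved for any number of sites, as is the residual tail dependence coefficient $\eta=\lim_{q\to0}\log q/\log J(q)$ whenever it exists.

## 3 Bayesian Inference

The instances behind Theorem 3 are hard for a whole range of parameter values at once. This has two consequences.

**Corollary 1 (Joint posterior).** Consider (M4) with knots $\mathbb Z^2$, a fixed generic radius, fixed $\nu$, and either nugget of Section 2.1. Let the margins above a common threshold, with fixed exceedance probability, be generalised Pareto with parameters $(\sigma,\xi)$. For any prior on $(\phi,\rho,\alpha_0,\sigma,\xi)$ with compact support in $(0,\infty)^5$, it is NP-hard to sample the joint posterior of the parameters and latent variables.

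A main purpose of these models is to let the data choose the dependence class. That single decision is already hard.

**Corollary 2 (Dependence class).** Consider (M4) with knots $\mathbb Z^2$, a generic radius and the log-Laplace nugget with $\alpha_0>1$. Fix $\rho,\nu$ and $0<\phi_0<1/2<\phi_1$. Given two censored replicates on the uniform scale, it is NP-hard to decide whether the Bayes factor of $\phi_1$ against $\phi_0$ is above $e^{D}$ or below $e^{-D}$, even when one of the two is known to hold.

## 4 Discussion

The table summarises the worst-case complexity of likelihood approximation and latent sampling.

| Scale process | Log-Laplace nugget | One-sided nugget |
|---|---|---|
| (M1) | NP-hard for $1/2<\nu<2$ | Polynomial |
| (M4), fixed $K$ | Not settled here | Polynomial |
| (M4), lattice of knots, generic radius | NP-hard | NP-hard |

Conditional independence and closed-form margins therefore do not imply tractability. The two nuggets share both properties, yet for (M1) only the one-sided nugget admits a polynomial-time guarantee, unless $\mathrm{NP}=\mathrm{RP}$.

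Our hard data sets have tightly clustered sites and are not typical draws from the model. They do not show that any published analysis failed to converge. They show that a guarantee for such an analysis must use properties of the design or the data. Likewise, Theorem 2 is a complexity bound, and we have not assessed the one-sided nugget empirically. The cost for typical data remains open, as does Theorem 1 for $\nu\le1/2$ and $\nu\ge2$.

## Appendix: Technical proofs

Constants $c,C>0$ depend only on the fixed parameters and may change between lines. We use the following standard facts.

**(F1)** We have $h'>0$, $0<h''<1$ and $h'''>0$ (Sampford, 1953). Also $h'(z)\le1+|z|$ and $z_+^2/2\le h(z)\le C(1+z_+^2)$.

**(F2)** The Matérn spectral density is comparable to $(1+|\omega|^2)^{-\nu-1}$. The reproducing kernel norm $\|f\|$ is therefore equivalent to the Sobolev norm of $H^{\nu+1}(\mathbb R^2)$. If $z$ lists the values of $f$ at the sites, then $z^\top\Sigma^{-1}z\le\|f\|^2$. Sites separated by $q\le1$ have $\lambda_{\min}(\Sigma)\ge cq^{2\nu}$ (Wendland, 2005, Chapter 12), and $\det\Sigma\le1$.

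**(F3)** Let $v_r^2$ and $d_r^2$ be the variances of a first and a second difference of $Z$ with small step $r$. Then $v_r^2\le Cr^{2\min(\nu,1)}\log(1/r)$. The covariance of a second difference with any $Z(s')$ is at most $v_r^2$ in modulus, because its spectral multiplier $2-2\cos(r\omega_1)$ is nonnegative and integrates to $v_r^2$.

**(F4)** For $0<\nu<2$ we have $d_r^2\asymp r^{2\nu}$, so $v_r^2/d_r\le Cr^{c}$. Fourth derivatives of the correlation function at distance $d$ are $O(d^{2\nu-4})$. Hence parallel second differences with step $r$, at distance $d$, have correlation $O\{(1+d/r)^{2\nu-4}\}$.

### A.1 Proof of Theorem 1

Fix rationals $z_0$ and $z_1>0$ such that $bh$ maps $I_0=z_0+z_1[1,3]$ into the interior of $I$. We first show that data can confine the latent field to prescribed finite sets.

**Lemma 1.** Let $m$ be a large integer. Let $\mathcal N$ be a set of $N\le m^3$ points in the concentric disc of half the radius, separated by at least $m^{-3}$. For each $s\in\mathcal N$, let $O_s\subset I_0$ be a nonempty set of at most nine rationals. Put
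$$
\mathcal G=\{\operatorname{dist}(Z(s),O_s)\le m^{-2}\text{ for all }s\in\mathcal N\}.
$$
In time polynomial in $m$ and the input length, one can construct a data set as in Theorem 1 and a number $c_0$ with the following properties. There are $m^{O(1)}$ sites, they include $\mathcal N$, and they are separated by $m^{-O(1)}$. Writing $\tilde{\mathcal L}=e^{c_0}\mathcal L$:

(i) for every event $\mathcal A$ determined by $Z_{\mathcal N}$,
$$
\mathbb E(\tilde{\mathcal L};\mathcal A)\le C\Pr(\mathcal A\cap\mathcal G)^{1/2}+Ce^{-m^4};
$$

(ii) if $f(s)\in O_s$ for all $s\in\mathcal N$ and $\|f\|^2\le m^3$, then
$$
\mathbb E(\tilde{\mathcal L})\ge\exp(-\|f\|^2-CN\log m).
$$

*Proof.* We allow repeated sites and real data until the last step.

*Step 1: a potential with prescribed minima.* Define $\psi$ on $(0,\infty)$ by $\psi\{bh(z)\}=h'(z)^2$. By (F1),
$$
\psi'=2h''/b\in(0,2/b),\qquad \psi''=2h'''/(b^2h')>0.
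$$
Let $\Omega_s=bh(O_s)$. Let $U_s$ interpolate $\psi$ linearly between the points of $\Omega_s$, and continue it with slope $-(1+2/b)$ on the left and $1+2/b$ on the right. It is convex with opposite outer slopes, so
$$
U_s(w)=u_s+\sum_{y\in\Omega_s}\mu_{s,y}|w-y|,\qquad\mu_{s,y}>0.
$$
On the convex hull of $\Omega_s$, strict convexity gives $U_s-\psi\ge c\operatorname{dist}(\cdot,\Omega_s)^2$. Outside it, $U_s-\psi\ge\operatorname{dist}(\cdot,\Omega_s)$.

It follows that, for $0<w'\le w$ and small $\varepsilon$,
$$
U_s(w)-\psi(w')\ge0,\qquad\text{and}\qquad U_s(w)-\psi(w')\ge c\varepsilon^2\ \text{ if }\operatorname{dist}(w',\Omega_s)\ge2\varepsilon.\tag{1}
$$
The second bound is immediate if $\operatorname{dist}(w,\Omega_s)\ge\varepsilon$. Otherwise $w$ is near $\Omega_s$ and $w-w'\ge\varepsilon$, so $\psi(w)-\psi(w')\ge c\varepsilon$.

*Step 2: the data.* Let $r=m^{-k}$, for a large constant $k$ chosen below. Choose an integer $A$ such that
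$$
\Lambda=(\alpha_0b\,d_rA)^2/2\in[m^9,2m^9].
$$
For each $s\in\mathcal N$, put $s^\pm=s\pm(r,0)$ and record

- $2A$ observations $x^+$ at $s$, and $A$ observations $x^-$ at each of $s^+$ and $s^-$;
- $n_{s,y}$ observations $y$ at $s$ for each $y\in\Omega_s$, where $0\le n_{s,y}-\Lambda\mu_{s,y}/\alpha_0\le2$.

For an explicit constant $c_0$ we then have $\log\tilde{\mathcal L}=\sum_s(g_s-p_s)$, where
$$
\begin{aligned}
g_s&=\alpha_0A\{2(x^+-x^-)-2|x^+-w(s)|-|w(s^+)-x^-|-|w(s^-)-x^-|\},\\
p_s&=\Lambda u_s+\alpha_0\sum_yn_{s,y}|w(s)-y|.
\end{aligned}
$$
Here $p_s\ge\Lambda U_s\{w(s)\}$, and the difference is at most $C$ if $w(s)\in I$. Also $g_s\le\alpha_0A\{2w(s)-w(s^+)-w(s^-)\}$, with equality if all three values lie in $I$. The scale $R$ cancels in this second difference. Set
$$
\Delta_s=\{2Z(s)-Z(s^+)-Z(s^-)\}/d_r,\qquad\theta_s=\sqrt{2\Lambda}\,h'\{Z(s)\}.
$$
Taylor's theorem with $0<h''<1$ gives
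$$
g_s\le\theta_s\Delta_s.\tag{2}
$$
When $w(s),w(s^\pm)\in I$, it also gives
$$
g_s\ge\theta_s\Delta_s-\sqrt{2\Lambda}\,d_r^{-1}\max_\pm\{Z(s^\pm)-Z(s)\}^2.\tag{3}
$$

*Step 3: integrating out the second differences.* Given $Z_{\mathcal N}$, the vector $\Delta$ is Gaussian with some mean $\mu$ and covariance $V$. By (F2), $\|\Sigma_{\mathcal N}^{-1}\|\le m^{13}$. By (F3) and (F4), each covariance between a $\Delta_s$ and a $Z(s')$ is $O(r^c)$, and each covariance between distinct $\Delta_s$ is $O\{(m^3r)^{4-2\nu}\}$. Hence
$$
|\mu|\le m^Cr^c|Z_{\mathcal N}|,\qquad\|V-\mathrm{Id}\|\le m^Cr^c,
$$
with $c,C$ independent of $k$. Since $|\theta|^2\le4\Lambda(N+|Z_{\mathcal N}|^2)$, a large $k$ gives
$$
\Big|\log\mathbb E(e^{\theta^\top\Delta}\mid Z_{\mathcal N})-\Lambda\sum_s\psi[bh\{Z(s)\}]\Big|\le Q:=\frac{N+|Z_{\mathcal N}|^2}{8N}.\tag{4}
$$
By Jensen's inequality, $\mathbb E(e^{2Q})\le e^{1/4}\,\mathbb E(e^{Z_1^2/4})<2$.

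*Step 4: the upper bound.* By (2) and (4),
$$
\mathbb E(\tilde{\mathcal L}\mid Z_{\mathcal N},R)\le\exp\Big(Q-\Lambda\sum_s\big(U_s\{w(s)\}-\psi[bh\{Z(s)\}]\big)\Big).
$$
Since $R\ge1$, we have $bh\{Z(s)\}\le w(s)$. By (1), every summand is nonnegative, and off $\mathcal G$ one summand is at least $cm^{-4}$. The Cauchy–Schwarz inequality now gives (i).

*Step 5: the lower bound.* Restrict to the event that $\log R\le1/\Lambda$ and $|Z(s)-f(s)|\le1/\Lambda$ for all $s\in\mathcal N$. On this event $Z_{\mathcal N}^\top\Sigma_{\mathcal N}^{-1}Z_{\mathcal N}\le2\|f\|^2+2$. Bounding the Gaussian density from below shows that its probability is at least $\exp(-\|f\|^2-CN\log m)$. On the same event, $Q\le C$ and $p_s\le\Lambda\psi[bh\{Z(s)\}]+C$.

Condition on such a value of $(Z_{\mathcal N},R)$, and tilt the conditional law by $e^{\theta^\top\Delta}$. Each increment $Z(s^\pm)-Z(s)$ remains Gaussian with variance at most $v_r^2$. By Cauchy–Schwarz, its tilted mean has modulus at most
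$$
v_r\{(Z_{\mathcal N}^\top\Sigma_{\mathcal N}^{-1}Z_{\mathcal N})^{1/2}+(\theta^\top V\theta)^{1/2}\}\le Cm^6v_r.
$$
With tilted probability at least $1/2$, all the increments are therefore at most $m^7v_r$ in modulus. For large $k$, this places every $w(s^\pm)$ in $I$ and bounds the remainder in (3) by $\sqrt{2\Lambda}\,m^{14}v_r^2/d_r\le1$. Thus (3) and (4) give $\mathbb E(\tilde{\mathcal L}\mid Z_{\mathcal N},R)\ge e^{-CN}$, which proves (ii).

*Step 6: distinct sites.* Round the data within $I$ to accuracy $1/(\alpha_0D)$, and round $c_0$ to accuracy one. This changes $\tilde{\mathcal L}$ by a bounded factor. Keeping one site at each point of $\mathcal N$, move the others by at most $r'=m^{-k'}$, so that all are separated by $r'/D$.

Both the old and the new $\tilde{\mathcal L}$ are at most $\exp(m^{k_1})$, for a constant $k_1\ge4$ independent of $k'$. Outside an event of probability $6D\exp(-m^{2k_1}/2)$, all old and new values of $Z$ are at most $m^{k_1}$ in modulus, and each changes by at most $m^{k_1}v_{r'}$. Then $\log\tilde{\mathcal L}$ changes by at most $CDm^{2k_1}v_{r'}$, which is below one for large $k'$. The exceptional event contributes less than $e^{-m^4}$ to either expectation, so (i) and (ii) persist. ∎

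**The source problem.** Each edge $uv$ of the $n\times n$ grid carries a nonempty relation $\mathcal R_{uv}\subset\{1,2,3\}^2$. We seek labels $a_u$ with $(a_u,a_v)\in\mathcal R_{uv}$ on all edges. This problem is NP-complete. Indeed, 3-colouring is NP-complete for planar graphs of maximum degree four (Garey, Johnson and Stockmeyer, 1976). Such a graph can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint paths (Valiant, 1981). Impose inequality on one edge of each path, equality on its other edges, and no restriction elsewhere.

**The allowed values.** Let $\gamma=\min(2\nu-1,1)/3$. Take a large multiple $m$ of ten, polynomial in $n$, with $m\ge n^{3/\gamma}$. Take a rational $\delta\in[m^{-1/\nu},2m^{-1/\nu}]$. Fix a nondecreasing $C^3$ piecewise polynomial $\Theta$ on $[0,1]$, with rational coefficients, such that
$$
\Theta=0\text{ on }[0,\tfrac1{10}],\qquad\Theta(t)=t\text{ on }[\tfrac15,\tfrac45],\qquad\Theta=1\text{ on }[\tfrac9{10},1].
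$$
Thicken each grid edge to a strip of width $1/5$, and take the mesh of points of $m^{-1}\mathbb Z^2$ in these strips. At mesh points within sup-distance $1/10$ of a grid vertex, allow the values $1,2,3$. Elsewhere in the strip of $uv$, at coordinate $t\in[0,1]$ along the edge from $u$, allow the values
$$
a+(a'-a)\Theta(t),\qquad(a,a')\in\mathcal R_{uv}.\tag{5}
$$
Map positions by $y\mapsto s_0+\delta y$, where $s_0$ is the centre of the disc, and values by $a\mapsto z_0+z_1a$. This defines $\mathcal N$ and the sets $O_s$. We have $N\le Cn^2m^2$, separation $\delta/m\ge m^{-3}$, and $n\delta\to0$, so Lemma 1 applies.

**Satisfiable instances.** Extend a valid labelling arbitrarily to $\mathbb Z^2$. In each unit cell, interpolate the corner labels bilinearly in the coordinates $\Theta(t_1),\Theta(t_2)$. The resulting function $F$ has bounded derivatives up to order three and takes allowed values on the mesh. Multiply $z_0+z_1F$ by a smooth cutoff equal to one on the strips, and rescale space by $\delta$. This gives a function $f$ with $f(s)\in O_s$ and, by (F2),
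$$
\|f\|^2\le C\delta^{-2\nu}n^2\le Cm^2n^2.
$$
Lemma 1(ii) yields, for large $m$,
$$
\mathbb E(\tilde{\mathcal L})\ge\exp(-m^{2+\gamma}).\tag{6}
$$

**Invalid labellings.** For any instance, let $a_u$ be the label nearest to $\{Z(s_0+\delta u)-z_0\}/z_1$. Let $\mathcal A$ be the event that these labels violate a relation. On $\mathcal G$, round the rescaled field to the nearest allowed value at every mesh point. Call the result $F'$; the rounding error is at most $1/(8m)$. On $\mathcal A\cap\mathcal G$ there are two cases.

*Case 1: two neighbouring values of $F'$ differ by at least $1/5$.* Then an increment of $Z$ with step $\delta/m$ has modulus at least $z_1/10$. By (F3), its variance is $O(m^{-3})$, since $2(1+1/\nu)\min(\nu,1)>3$. This case has probability at most $CN\exp(-cm^3)$.

*Case 2: there is no such pair.* For $t\le1/5$, the value (5) is within $2/5$ of $a$. So the integer nearest to $F'$ equals $a_u$ throughout the first fifth of every strip leaving $u$.

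Take a violated edge $uv$, and a mesh row of its strip parallel to the edge. On $1/5\le t\le4/5$, the functions (5) are at most nine straight lines. If $F'$ were affine there, it would meet one of these lines at two mesh points, and hence coincide with it. Its end values would then give $(a_u,a_v)\in\mathcal R_{uv}$, a contradiction. So $F'$ has a nonzero second difference in this row. Since its values there lie in $m^{-1}\mathbb Z$, that difference has modulus at least $1/m$.

This holds in each of at least $m/5$ rows. Hence some signed sum of second differences of $Z$, one from each row, is at least $z_1/10$. There are at most $2n^2(2m)^m$ such sums. By (F4), each has variance at most
$$
C(\delta/m)^{2\nu}\,m\sum_{j=1}^mj^{2\nu-4}\le Cm^{-2-\min(2\nu-1,2)}\log m\le Cm^{-2-3\gamma}\log m.
$$

A union bound over both cases gives $\Pr(\mathcal A\cap\mathcal G)\le\exp(-cm^{2+3\gamma}/\log m)$. By Lemma 1(i), for large $m$,
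$$
\mathbb E(\tilde{\mathcal L};\mathcal A)\le\exp(-m^{2+2\gamma}).\tag{7}
$$

**Conclusion.** If the instance is unsatisfiable, $\mathcal A$ is the whole space. Since $D=m^{O(1)}$, the gap between (6) and (7) proves (a). If the instance is satisfiable, (6) and (7) show that $\mathcal A$ has posterior probability $o(1)$. An approximate posterior draw then yields a valid labelling with probability above $1/2$, and validity can be checked in polynomial time. This proves (b). ∎

### A.2 Proof of Theorem 2

We use the following result (Applegate and Kannan, 1991; Lovász and Vempala, 2006). Suppose that $V$ is convex and $Q$-Lipschitz on the unit cube in $\mathbb R^D$, and can be evaluated. Then $\int e^{-V}$ can be estimated to relative error $\varepsilon$, and the density proportional to $e^{-V}$ sampled to total variation error $\varepsilon$, in randomised time polynomial in $D$, $Q$ and $1/\varepsilon$. The failure probability of the estimate can be made exponentially small by taking medians.

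Let $u\in\mathbb R^K$ collect the log scale variables, with $K=1$ for (M1). Let $p(u,z)$ be the prior density times $\mathcal L$. The factors of $\mathcal L$ are
$$
\alpha_0e^{\alpha_0(x_j-w_j)}\mathbb 1(w_j\ge x_j)\qquad\text{or}\qquad e^{-\alpha_0(w_j-x_j)_+}.\tag{8}
$$

*Discretising the scales.* Each factor in (8) becomes nondecreasing in $w_j$ after multiplication by $e^{\alpha_0w_j}$. The prior density of $u_k$ is $e^{-u_k}\mathbb 1(u_k\ge0)$, or is proportional to $\exp(-u_k/2-e^{-u_k}/2)$. It becomes nondecreasing after multiplication by $e^{u_k}$. Finally, $\log R_j$ is nondecreasing in $u$ and 1-Lipschitz in the sup norm. Thus, for some $G=O(D)$,
$$
p(u',z)\ge e^{-G|u'-u|_\infty}p(u,z)\qquad\text{whenever }u'\ge u\text{ coordinatewise}.
$$
Partition $\mathbb R^K$ into cubes of side $\varepsilon/G$. Define $p^+$ and $p^-$ by moving $u$ to the upper and lower corner of its cube. Then $e^{-\varepsilon}p^-\le p\le e^{\varepsilon}p^+$. The functions $p^\pm$ are translates of each other, so they have a common integral $L^+$. Hence $|\log(L/L^+)|\le\varepsilon$ and $p/L\le e^{2\varepsilon}p^+/L^+$. The two normalised laws are therefore within $2\varepsilon$ in total variation.

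*Truncation.* We have $\mathcal L\le\alpha_0^{|\mathcal E|}$. Put $u_0=\max_j|x_j|/\min_j\phi_j$. If all $u_k\in[u_0,u_0+1]$, then $w_j\ge x_j$ for every $j$ and every $z$. Jensen's inequality and $\mathbb E\,h(Z_j)=1$ then give $L\ge\alpha_0^{|\mathcal E|}\exp(-CP^2)$. The priors have exponentially bounded tails. So restricting $p^+$ to $|u|_\infty,|z|_\infty\le C(P/\varepsilon)^2$ loses at most a fraction $\varepsilon$ of its mass, and leaves $(P/\varepsilon)^{O(K)}$ grid points.

*The Gaussian coordinates.* For fixed $u$, the indicators in (8) are lower bounds on individual $z_j$. Where they hold, $-\log p$ is a convex quadratic plus terms $\alpha_0bh(z_j)$ and $\alpha_0\{\phi_j\log R_j+bh(z_j)-x_j\}_+$. These are convex by (F1), which proves log-concavity. After truncation the support is a box, on which the Lipschitz constant of $-\log p$ is polynomial in $P/\varepsilon$.

Rescale each box of positive volume to the unit cube and apply the quoted result. Summing the estimates proves (a). For (b), choose a grid cell with probability proportional to its estimate, draw $u$ uniformly in the cell, and draw $z$ from the corresponding log-concave law. Replacing $\varepsilon$ by a small multiple of itself completes the proof. ∎

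### A.3 Proof of Theorem 3

We reduce from minimum vertex cover, which is NP-hard for planar graphs of maximum degree three (Garey and Johnson, 1977). Replacing edges by geometric chains is a standard device; see Feder and Greene (1988).

**Step 1: a graph on the knots.** Call an edge $uv$ of a graph on the knots *exposed* if the circles of radius $l$ about $u$ and $v$ cross at a point whose distance from every other vertex exceeds $l$. We draw a subdivision of the given graph in which all edges are exposed.

The lattice $\mathbb Z^2$ contains square sublattices of spacing $2^{k/2}$ for all $k\ge0$. A generic radius is not of the form $2^{k/2}$. We may therefore choose a sublattice in whose units $1/\sqrt2<l<1$, and use its coordinates for this step.

The points $(i,j)$ with $i+j$ even form a square grid with diagonal edges. Draw the graph on this grid (Valiant, 1981), and dilate the drawing by ten. For the edge from $(0,0)$ to $(1,1)$, the circles cross at $(\frac12\pm a,\frac12\mp a)$ with $0<a<\frac12$. The two endpoints are the only nearest even points to either crossing. So every diagonal edge is exposed.

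If the path representing an original edge has even length, modify it in the middle of a straight run. In local coordinates, replace $(0,0),(1,1),(2,2)$ by $(0,0),(1,0),(2,1),(2,2)$. With $a'=(l^2-1/4)^{1/2}$, the new edges are exposed at
$$
(\tfrac12,-a'),\qquad(\tfrac32+a,\tfrac12-a),\qquad(2+a',\tfrac32).
$$
The two adjoining edges are exposed at $(-\frac12-a,-\frac12+a)$ and $(\frac52-a,\frac52+a)$. In each case, every other vertex differs from the crossing by more than one in some coordinate.

All paths now have odd length. Replacing an edge by a path of length $2j+1$ raises the vertex cover number by $j$. It is therefore NP-hard to compute the vertex cover number $\tau$ of the drawn graph. Let $n$ be its number of vertices, none of which we may assume isolated.

**Step 2: the data.** At the exposed crossing of each edge $uv$, place $M$ *high* sites on the ray towards the midpoint of $uv$. Space them evenly at distances between $r$ and $2r$. Place $M$ *low* sites likewise on the opposite ray, round to nearby rational points, and pair each high site $i$ with a low site $i'$. Here $M=O(n)$ and $r=n^{-O(1)}$ are chosen below.

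Among the vertices of the graph, exactly $u$ and $v$ cover the high sites, and none covers the low sites. The weights of $u$ and $v$ at the high sites are at least $r^C$, because a Wendland kernel vanishes to finite order. By genericity, every other knot has either zero weight near the crossing or positive weight at it. There are finitely many crossings up to translation. Hence, for small $r$,
$$
R_i\le\max(S_u,S_v)+2R_{i'}.\tag{9}
$$
Only $O(n)$ knots cover any site, and we discard the others.

Let the low sites be censored, with $x_{i'}=O(1)$. Let the high sites be exceedances, with $x_i=t+O(1)$ for a large $t$. Define
$$
\beta=\frac1{2\phi},\qquad\zeta_k=\phi\log\max(1,\lfloor S_k\rfloor),\qquad y=\min_{uv}\max(\zeta_u,\zeta_v).
$$
The set $W$ of vertices with $\zeta_v\ge y$ is always a vertex cover, and it does not depend on $\phi$. We claim that, for a polynomial $q$, all large $t$ and all $j\le n+1$,
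$$
L\ge\exp\{-\beta\tau t-q(n)\},\qquad\mathbb E(\mathcal L;|W|\ge j)\le\exp\{-\beta jt+q(n)\log t\}.\tag{10}
$$

**Step 3: the upper bound.** Put
$$
\Xi=1+\max(Z_i-Z_{i'})^2+\sum_k(\log S_k)_-,
$$
where the maximum is over all pairs of sites at a common crossing. By (F1), $h(Z_i)\le C\{1+h(Z_{i'})+(Z_i-Z_{i'})^2\}$. Since the weights sum to one,
$$
(\phi\log R_{i'})_++h(Z_{i'})=w_{i'}+(\phi\log R_{i'})_-\le(w_{i'})_++\phi\,\Xi.
$$
Together with (9), these bounds give
$$
w_i\le\max(\zeta_u,\zeta_v)+C\{(w_{i'})_++\Xi\}.\tag{11}
$$
At an edge attaining $y$, each of the $M$ pairs therefore satisfies
$$
(t-y)_+\le C\{|x_i-w_i|+(w_{i'})_++\Xi\}.
$$
Regularity of the nugget gives
$$
\mathcal L\le C^D\exp\Big[-a_0\sum_{\text{pairs}}\{|x_i-w_i|+(w_{i'})_+\}\Big].
$$
Average the first inequality over its $M$ pairs, and take $M$ to be a large multiple of $n$. This yields
$$
\mathcal L\,e^{\beta n(t-y)_+}\le C^De^{Cn\Xi}.
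$$

On $\{|W|\ge j\}$ we have $\sum_k\zeta_k\ge jy\ge jt-n(t-y)_+$. With $\beta'=\beta-1/t$, it follows that
$$
\mathbb E(\mathcal L;|W|\ge j)\le C^De^{-\beta'jt}\,\mathbb E\exp\Big(\beta'\sum_k\zeta_k+Cn\Xi\Big).
$$
The expectation factorises over $Z$ and the knots. Choose $r=n^{-O(1)}$ so that $Cn\operatorname{Var}(Z_i-Z_{i'})\le1/4$ for all the pairs in $\Xi$. The Gaussian factor is then at most $2D^2$.

For a knot, $\Pr(\zeta_k>x)\le Ce^{-\beta x}$, so $\mathbb E(e^{\beta'\zeta_k})\le Ct$. Also $\mathbb E(S_k^{-p})=2^p\Gamma(p+\frac12)/\sqrt\pi$. At most one of $\zeta_k$ and $(\log S_k)_-$ is nonzero, so each knot contributes at most $Ct+e^{Cn\log n}$. This proves the second bound in (10).

**Step 4: the lower bound.** Let $\kappa\ge c$ on $[e_1,e_2]$, and fix a minimum cover. Require $\phi\log S_v\in[t-C_1-1,t-C_1]$ on the cover, and $S_k\in[c_1,2c_1]$ at the other knots. Here $C_1$ is a large constant and $c_1$ a small one. This event has probability at least $e^{-\beta\tau t-Cn}$.

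Given these scales, $x_i-w_i\in[e_1,e_2]$ holds at a high site whenever $h(Z_i)$ lies in a certain interval. That interval has fixed length and is contained in $[1,C\log(1/r)]$. At a low site, $Z_{i'}\in[-1,0]$ gives $x_{i'}-w_{i'}\ge e_2$. These conditions define a box for $Z$ on which $\mathcal L\ge c^D$. Its coordinates are at most $C\log(1/r)$ in modulus, and its sides have length at least $c/\log(1/r)$. By (F2), it has probability at least $\exp(-n^{O(1)})$. This proves the first bound in (10).

**Step 5: conclusion.** Since $|W|\ge\tau$ always, (10) gives
$$
|\log L+\beta\tau t|\le q(n)\log t.\tag{12}
$$
Take $t$ to be a sufficiently large polynomial in $n$. An approximation of $L$ within $\exp(D^c)$ then determines $\tau$. Taking $j=\tau+1$ in (10) shows that $W$ is a minimum cover with posterior probability at least $0.99$, so sampling is also NP-hard. ∎

### A.4 Proofs of the corollaries

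*Corollary 1.* All constants in Appendix A.3 are uniform over the compact support of the prior, so one choice of sites serves every parameter value. Give each high site the excess $2^{t_0}$ over the threshold.

The marginal laws of $\log X_j$ differ only by the bounded translations $\phi\log\bar\gamma_j$. Their upper tails lie between two exponentials, uniformly in the parameters. Hence, at every parameter value, the transformed thresholds are bounded and the transformed exceedances equal $t+O(1)$, for a common $t\in[ct_0,Ct_0]$.

Let $t_0$ be a large polynomial in $n$. By (10), $W$ is a minimum cover with posterior probability at least $0.99$, conditionally on each parameter value. The same is then true under the joint posterior. ∎

*Corollary 2.* Put $a=\min(\beta,1)$. By Breiman's lemma, as in Theorem 1 of Shi, Zhang and Shaby (2026), $\Pr(\log X_j>x)\sim c_je^{-ax}$, with the $c_j$ bounded above and below. The log density of $\log X_j$ is $\alpha_0$-Lipschitz, because the density is a convolution with a Laplace density. So, above the threshold, the density is comparable to the survival function. The Jacobians under $\phi_0$ and $\phi_1$ therefore agree up to a factor $e^{O(D)}$.

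Use the sites of Appendix A.3. In the first replicate, censor the low sites and give each high site an upper tail probability of order $e^{-t}$. Then $x_i=t/a+O(1)$, and (12) gives $\log L=-\beta\tau t/a+O\{q(n)\log t\}$.

In the second replicate, censor everything except one low site $i$. Give it an upper tail probability of order $e^{-Ht}$, where $H\asymp k+1$ is chosen below and $k\le n$. Then $x_i=Ht/a+O(1)$. Every other low site $i'$ at the same crossing has $R_i\le2R_{i'}$, so (11) holds without its first term. Averaging over these $M-1$ sites gives, for large $M$,
$$
\mathcal L\le C^D\exp\Big\{-\alpha_0x_i+\alpha_0w_i-\alpha_0\sum_{i'}(w_{i'})_+\Big\}\le C^De^{-\alpha_0x_i+C\Xi}.
$$
Conversely, $\mathcal L\ge c^De^{-\alpha_0x_i}$ when all $S_k\in[1,2]$ and all $Z_j\in[-1,0]$. The moment and probability bounds of Appendix A.3 give $\log L=-\alpha_0Ht/a+O(n^{C})$.

Let $\beta_0>1>\beta_1$ correspond to $\phi_0$ and $\phi_1$. The log Bayes factor is
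$$
t\{(\beta_0-1)\tau-\alpha_0H(1/\beta_1-1)\}+O(n^C\log t).
$$
To test whether $\tau\le k$, choose $H$ so that the expression in braces equals $(\beta_0-1)(\tau-k-\frac12)$. For a large polynomial $t$, the log Bayes factor exceeds $D$ if $\tau>k$, and is below $-D$ otherwise. ∎

### A.5 Proof of Proposition 1

Let $Q_j(q)$ and $Q_j^*(q)$ be the upper $q$-quantiles of $X_j$ and $X_j^*$, and let $p=\Pr(\epsilon>1/2)>0$. We have
$$
p\Pr(X_j^*>2x)\le\Pr(X_j>x)\le\Pr(X_j^*>x).
$$
By regular variation, for a large constant $k$ and small $q$,
$$
Q_j^*(kq)\le Q_j(q)\le Q_j^*(q)\le\tfrac12Q_j^*(q/k).
$$
Since $X_j\le X_j^*$, the first inequality gives $J(q)\le J^*(kq)$. Requiring every nugget to exceed $1/2$ gives $J(q)\ge p^dJ^*(q/k)$, where $d$ is the number of sites. Taking $k\ge p^{-d}$ completes the proof. ∎
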